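\documentclass[10pt,conference]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\snr}{{\tt SNR}}
\newcommand{\inr}{{\tt INR}}

\begin{document}
\title{A Short Proof of the Cheng--Devroye Gaps for the Symmetric Two-way Gaussian Interference Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cheng and Devroye showed that, on the symmetric two-way Gaussian interference channel, non-adaptive codes come within a constant number of bits of the best symmetric rate. Their result allows all four nodes to adapt in some regimes, and only the two nodes on one side (partial adaptation) in the others. We give a short proof of their outer bounds and of all their gaps, under the same assumptions. Once the messages and noises of the opposite direction are fixed, a fully adaptive code becomes a one-way code with feedback, and a partially adaptive code becomes an ordinary one-way code. One argument then serves both directions, and one linear identity replaces the optimization over input correlations. The largest gap drops from 2 to 1.5 bits per user per direction. The same reduction shows that, for arbitrary gains and average power constraints, partial adaptation does not enlarge the capacity region.
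\end{abstract}

\section{Introduction}

A node in a two-way network hears the channel while it transmits, so it may let each input depend on what it has heard. Whether such adaptation raises the achievable rates is a question going back to Shannon \cite{Shannon}. For the point-to-point Gaussian channel it does not \cite{Han}. The two-way Gaussian interference channel (IC) consists of two such links that interfere in both directions. Adaptation can now correlate the inputs of different transmitters, and a converse has to account for this.

\subsection{Previous work on the two-way Gaussian IC}
Cheng and Devroye \cite{CD} introduced this channel and proved the gaps in Table~\ref{table:gaps} for the symmetric rate of the symmetric channel. Several of the steps appear in their longer paper \cite{CDlong}, and we know of no later, shorter proof. They derive one outer bound under full adaptation. Under partial adaptation they give separate single-rate and sum-rate converses for each direction. Their backward sum-rate bound depends on the complex correlation between the two adaptive inputs. Maximizing over it splits the bound into the cases $\snr\le\inr^3$ and $\snr>\inr^3$, and the second case gives their largest gap, 2 bits.

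\subsection{Contributions}
We prove every outer bound and every gap of \cite{CD}, in equal or stronger form and under the same adaptation constraints. The proof is simpler in three ways.
\begin{itemize}
\item We condition once on all messages and noises of the opposite direction. Under partial adaptation this makes even the two \emph{adaptive} inputs independent. The separate backward converses, the maximization and the case split disappear, and the 2-bit gap becomes 1 bit.
\item One linear identity with a fixed coefficient, \eqref{eq:id}, evaluates both sum-rate bounds. No correlation coefficient or conditional covariance is computed.
\item One rate formula covers all regimes, and the three gaps under full adaptation come from one function evaluated at three points.
\end{itemize}
We use only textbook facts, chiefly Fano's inequality, the Gaussian maximum entropy bound and the Gaussian multiple access coding theorem. As a by-product, Theorem~\ref{thm:product} shows that partial adaptation gains nothing, for arbitrary gains under average power constraints.

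\subsection{Related Work}
Conditioning on the opposite messages and some of the opposite noises already occurs in \cite{CD,CDlong,CDdof}. The dependence in part (ii) of our Lemma~\ref{lem:freeze} is essentially that of \cite[Lemma 1]{CD}, and we prove it again. What we add is to fix both opposite noises together, which turns each direction into a one-way channel.

After this reduction, our entropy steps follow one-way converses. For full adaptation these are the feedback bounds of Suh and Tse \cite{SuhTse} and Sahai et al.\ \cite{Sahai}. For partial adaptation it is the bound of Etkin, Tse and Wang \cite[Theorem 1]{ETW}. Bounding a conditional entropy by the error of a linear estimate is a standard device. The coding scheme is that of Han and Kobayashi \cite{HK} with the power split of \cite{ETW}, and it includes the schemes of Carleial \cite{Carleial} and Sato \cite{Sato}. We derive what we need from these works. When all nodes adapt and the two directions have different gains, adaptation can help greatly, as shown for the linear deterministic model in \cite{SWT,SCT}.

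\section{Channel Model}

Nodes 1 and 3 send $M_{12}$ and $M_{34}$ to nodes 2 and 4 (the $\rightarrow$ direction). Nodes 2 and 4 send $M_{21}$ and $M_{43}$ to nodes 1 and 3 (the $\leftarrow$ direction). The messages are independent and uniform, with rates $R_{jk}$. In each of $n$ channel uses,
\begin{align*}
Y_1&=g_{21}X_2+g_{41}X_4+Z_1,\\
Y_2&=g_{12}X_1+g_{32}X_3+Z_2,\\
Y_3&=g_{43}X_4+g_{23}X_2+Z_3,\\
Y_4&=g_{34}X_3+g_{14}X_1+Z_4.
\end{align*}
The gains are complex, and the noises are i.i.d.\ $\mathcal{CN}(0,1)$ and independent of the messages. The model of \cite{CD} also has a term $g_{jj}X_j$ in $Y_j$. Node $j$ can add or remove this term itself, so we omit it.

From here on, a signal without a time index is a block of length $n$, and $U^i=(U_1,\dots,U_i)$. The power of a block is $P(U)=\frac1n\sum_i E|U_i|^2$, and we require $P(X_j)\le1$. Our outer bounds therefore also hold under per-symbol or per-codeword constraints. Logarithms are in base 2.

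Under \emph{full adaptation}, $X_{j,i}$ is a function of the message of node $j$ and of $Y_j^{i-1}$. Under \emph{partial adaptation}, nodes 1 and 3 must use their messages alone. In a \emph{non-adaptive} code all four nodes do so. Each node decodes from its output block and its own message. The achievable rate tuples are the closure of those for which the average error probability can be made to vanish as $n\to\infty$.

\emph{Symmetric rates.} Unless stated otherwise, the four direct gains $g_{12},g_{21},g_{34},g_{43}$ have squared modulus $\snr$, and the four cross gains have squared modulus $\inr$. The phases are arbitrary. We write $R_{sym}$ for either of
\[
\tfrac12(R_{12}+R_{34}),\qquad \tfrac12(R_{21}+R_{43}).
\]
Every bound on $R_{sym}$ below holds for both, and they need not be equal. We say that \emph{the gap is at most $\Delta$} under full (partial) adaptation if non-adaptive codes achieve some rate $r$ for all four messages, and every tuple achievable under full (partial) adaptation has $R_{sym}\le r+\Delta$.

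\section{Outer bounds}

Fix a direction and call its two links $a$ and $b$. Let $W$ collect the messages and noises of the other direction:
\[
\begin{array}{c|ccc}
 & X_a,X_b & Y_a,Y_b & W\\ \hline
\rightarrow & X_1,X_3 & Y_2,Y_4 & (M_{21},M_{43},Z_1,Z_3)\\
\leftarrow & X_2,X_4 & Y_1,Y_3 & (M_{12},M_{34},Z_2,Z_4)
\end{array}
\]
Link $u\in\{a,b\}$ has message $M_u$, rate $R_u$ and receiver noise $Z_u$. The variables $W,M_a,M_b,Z_a,Z_b$ are independent. Writing $g_u$ and $c_u$ for the direct and cross gains of $X_u$, we have
\begin{align*}
Y_a&=g_aX_a+V_b, & V_b&:=c_bX_b+Z_a,\\
Y_b&=g_bX_b+V_a, & V_a&:=c_aX_a+Z_b.
\end{align*}
The following lemma contains all that we need to know about the encoders.

\begin{lemma}\label{lem:freeze}
For arbitrary gains, either direction and $u\in\{a,b\}$:
\begin{enumerate}
\item[(i)] under full adaptation, $X_{u,i}$ is a function of $(M_u,W,Y_a^{i-1},Y_b^{i-1})$;
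\item[(ii)] under partial adaptation, $X_u$ is a function of $(M_u,W)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) The messages in $W$, together with $Y_a^{i-1}$ and $Y_b^{i-1}$, determine what the two receiving nodes sent before time $i$. With the noises in $W$, this determines what the two transmitting nodes heard before time $i$.

(ii) In the $\rightarrow$ direction this is the definition. In the $\leftarrow$ direction, $W$ determines $X_1,X_3,Z_2,Z_4$, and hence everything that nodes 2 and 4 ever hear.
\end{IEEEproof}

\medskip
\emph{In the rest of this section, every entropy and mutual information is conditioned on $W$.} We also subtract $\log\pi e$ per complex coordinate from each differential entropy $h$, so that the noises have entropy $0$. All entropies that occur are finite, because the inputs have finite power and the noises are fresh at each time. Each decoder's own message is part of $W$, so Fano's inequality gives
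\begin{equation}
nR_u-o(n)\le I(M_u;Y_u).\label{eq:fano}
\end{equation}
The Gaussian maximum entropy bound and concavity of the logarithm give, for any block $U$,
\begin{equation}
h(U)\le\sum_i h(U_i)\le n\log P(U).\label{eq:maxent}
\end{equation}

Finally, put $\beta=g_bc_b^*/(1+\inr)$. Substituting for $V_b$ verifies the identity
\begin{equation}
\begin{aligned}
Y_b&=\beta V_b+c_aX_a+D,\\
D&:=\frac{g_bX_b}{1+\inr}-\beta Z_a+Z_b.
\end{aligned}\label{eq:id}
\end{equation}
At each time the three terms of $D$ are orthogonal, since an input is independent of the current noises. Thus, for every code,
\begin{equation}
P(D)\le\frac{\snr+\snr\cdot\inr}{(1+\inr)^2}+1=1+\frac{\snr}{1+\inr}.\label{eq:D}
\end{equation}

\begin{theorem}\label{thm:full}
\emph{Outer bound: full adaptation.} On the symmetric channel, every tuple achievable under full adaptation satisfies
\begin{align}
R_{sym}\le{}&\frac12\log\left(1+(\sqrt{\snr}+\sqrt{\inr})^2\right)\notag\\
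&+\frac12\log\left(1+\frac{\snr}{1+\inr}\right).\label{eq:full}
\end{align}
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:freeze}(i), the messages and past outputs determine the current inputs. The chain rule therefore gives $h(Y_a,Y_b|M_a,M_b)=\sum_i h(Z_{a,i},Z_{b,i})=0$. By \eqref{eq:fano} and the independence of the messages,
\begin{align*}
n(R_a+R_b)-o(n)&\le I(M_a;Y_a)+I(M_b;Y_a,Y_b|M_a)\\
&=h(Y_a)+h(Y_b|Y_a,M_a).
\end{align*}
Given $(Y_a,M_a,Y_b^{i-1})$, the same lemma determines $X_{a,i}$, and hence also $V_{b,i}=Y_{a,i}-g_aX_{a,i}$. So by \eqref{eq:id},
\[
h(Y_b|Y_a,M_a)=\sum_i h(D_i|Y_a,M_a,Y_b^{i-1})\le\sum_i h(D_i).
\]
The triangle inequality gives $P(Y_a)\le1+(\sqrt{\snr}+\sqrt{\inr})^2$. Now apply \eqref{eq:maxent} to $Y_a$ and to $D$, and use \eqref{eq:D}.
\end{IEEEproof}

\medskip
\begin{theorem}\label{thm:partial}
\emph{Outer bound: partial adaptation.} For arbitrary gains, every tuple achievable under partial adaptation satisfies
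\begin{equation}
R_{jk}\le\log(1+|g_{jk}|^2),\quad jk\in\{12,21,34,43\}.\label{eq:single}
\end{equation}
On the symmetric channel it also satisfies, in both directions,
\begin{equation}
R_{sym}\le\log\left(1+\inr+\frac{\snr}{1+\inr}\right).\label{eq:partial}
\end{equation}
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:freeze}(ii), the four variables $(M_a,X_a)$, $(M_b,X_b)$, $Z_a$ and $Z_b$ are independent given $W$, and each message determines its input. Hence
\[
I(M_a;Y_a)\le I(M_a;Y_a|M_b)=h(g_aX_a+Z_a),
\]
and likewise for link $b$. With \eqref{eq:fano} and \eqref{eq:maxent} this proves \eqref{eq:single}.

For the same reason $h(Y_a|M_a)=h(V_b)$ and $h(Y_b|M_b)=h(V_a)$. Adding the two inequalities \eqref{eq:fano} and regrouping gives
\[
n(R_a+R_b)-o(n)\le\sum_{u\in\{a,b\}}\big[h(Y_u)-h(V_u)\big].
\]
Let $\tilde X_a=X_a-E[X_a|W]$. Then
\begin{align*}
h(Y_b)-h(V_b)&=h(Y_b|V_b)-h(V_b|Y_b)\\
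&\overset{(a)}{\le}h(c_a\tilde X_a+D)\\
&\overset{(b)}{\le}n\log\big(\inr+P(D)\big).
\end{align*}
Step (a) uses \eqref{eq:id} for the first term, and $h(V_b|Y_b)\ge h(V_b|Y_b,X_b)=h(Z_a)=0$ for the second. Step (b) is \eqref{eq:maxent}: we have $P(\tilde X_a)\le1$, and $\tilde X_a$ is orthogonal to $D$ because, given $W$, it has mean zero and is independent of $D$. Exchanging the two links bounds $h(Y_a)-h(V_a)$ in the same way, and \eqref{eq:D} yields \eqref{eq:partial}.
\end{IEEEproof}

\begin{remark}
The bounds \eqref{eq:full}, \eqref{eq:single} and the $\rightarrow$ case of \eqref{eq:partial} are those of \cite{CD}. The $\leftarrow$ bound there is $\log(1+\inr+\snr/\inr)$ if $\snr\le\inr^3$, and
\[
\log\left(1+\frac{(\sqrt{\snr}+\sqrt{\inr})^2}{1+\inr}\right)
\]
otherwise. It follows from \eqref{eq:partial}. This is clear in the first case. In the second, the argument of the logarithm exceeds that in \eqref{eq:partial} by $(2\sqrt{\snr\cdot\inr}-\inr^2)/(1+\inr)\ge0$.
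\end{remark}

\section{Capacity to within a constant gap}

We use one non-adaptive scheme throughout. It rests on the Gaussian multiple access coding theorem \cite[Ch.~15]{CT}, in the following form. Suppose that two independent i.i.d.\ Gaussian codebooks of rates $\rho_1,\rho_2$ are received with powers $Q_1,Q_2$ in independent white Gaussian noise of power $N$. The error probability, averaged over the codebooks, vanishes if $\rho_k<\log(1+Q_k/N)$ for $k=1,2$ and $\rho_1+\rho_2<\log(1+(Q_1+Q_2)/N)$. For a single codebook, only its own constraint is needed.

Fix $p\in[0,1]$ and put
\begin{gather*}
T=1+\snr+\inr,\qquad m=\min\{\snr,\inr\},\\
N=1+p(\snr+\inr).
\end{gather*}
Each node sends the sum of a common codeword of power $1-p$ and a private codeword of power $p$, from independent Gaussian codebooks. As usual, the powers are lowered by an arbitrarily small amount to meet the constraint.

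Each receiver first decodes both common codewords. Averaged over the codebooks, the rest of its signal is white Gaussian noise of power $N$. This allows each common message any rate below
\[
\min\left\{\frac12\log\frac TN,\ \log\frac{N+(1-p)m}{N}\right\}.
\]
The receiver subtracts these codewords and decodes its own private codeword in noise of power $1+p\,\inr$, at any rate below $\log\frac{N}{1+p\,\inr}$. Adding the two rates, all four users achieve $r=\min\{r_1,r_2\}$, where
\[
r_1=\frac12\log\frac{TN}{(1+p\,\inr)^2},\quad
r_2=\log\frac{N+(1-p)m}{1+p\,\inr}.
\]
Since $1+(\sqrt{\snr}+\sqrt{\inr})^2\le2T$, Theorem~\ref{thm:full} gives $R_{sym}\le\frac12\log\frac{2T^2}{1+\inr}$. Under full adaptation, therefore,
\begin{equation}
\begin{aligned}
R_{sym}-r_1&\le\tfrac12\log G(p),\\
G(p)&:=\frac{2T(1+p\,\inr)^2}{(1+\inr)N}.
\end{aligned}\label{eq:gap}
\end{equation}
It remains to choose $p$ in each regime.

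\subsection{Very Strong Interference: $\inr\ge\snr(1+\snr)$}

\begin{theorem}\label{thm:vs}
On the symmetric channel in very strong interference, the capacity region under partial adaptation consists of the tuples whose four rates are each at most $\log(1+\snr)$.
\end{theorem}
\begin{IEEEproof}
Take $p=0$, so that $r_1=\frac12\log T$ and $r_2=\log(1+\snr)$. Here $T\ge(1+\snr)^2$, so $r=r_2$, which meets \eqref{eq:single}.
\end{IEEEproof}

\subsection{Strong Interference: $\snr\le\inr\le\snr(1+\snr)$}

\begin{theorem}\label{thm:strong}
On the symmetric channel in strong interference, the gap under full adaptation is at most 1 bit.
\end{theorem}
\begin{IEEEproof}
Again take $p=0$. Now $T\le(1+\snr)^2$, so $r=r_1$. Apply \eqref{eq:gap} with $G(0)=2T/(1+\inr)\le4$.
\end{IEEEproof}

\subsection{Weak Interference: $\inr\le\snr$}

If $\inr\ge1$, take $p=1/\inr$. Then $N=2+\snr/\inr$, and $r_1,r_2$ are the two Han--Kobayashi rates used in \cite{CD}:
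\begin{align*}
R_{HK1}&=\frac12\log T+\frac12\log\left(2+\frac{\snr}{\inr}\right)-1,\\
R_{HK2}&=\log\left(1+\inr+\frac{\snr}{\inr}\right)-1.
\end{align*}
We call the smaller of the two \emph{active}.

\begin{theorem}\label{thm:weak}
On the symmetric channel in weak interference, the gap is at most
\begin{enumerate}
\item 1 bit under full adaptation, if $\inr<1$;
\item 1.5 bits under full adaptation, if $\inr\ge1$ and $R_{HK1}$ is active;
\item 1 bit under partial adaptation, if $\inr\ge1$ and $R_{HK2}$ is active.
\end{enumerate}
In particular, it is at most 1.5 bits under partial adaptation.
\end{theorem}
\begin{IEEEproof}
1) Take $p=1$. Then $N=T$ and $r_1=r_2=\log\frac{T}{1+\inr}$. Apply \eqref{eq:gap} with $G(1)=2(1+\inr)<4$.

2) We have $(1+\inr)(2+\snr/\inr)\ge T$. Apply \eqref{eq:gap} with $G(1/\inr)\le8$.

3) The right side of \eqref{eq:partial} is at most $R_{HK2}+1$.
\end{IEEEproof}

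\medskip
This proves all the entries of Table~\ref{table:gaps}.

\begin{table}
\centering
\caption{Gaps on the symmetric channel, in bits per user per direction. The starred entry is 2 in the $\leftarrow$ direction when $\snr>\inr^3$, and 1 otherwise.}
\label{table:gaps}
\begin{tabular}{|l|c|c|c|}
\hline
{\bf Interference} & {\bf Adaptation} & {\bf In \cite{CD}} & {\bf Here}\\ \hline
Very strong & partial & 0 & 0\\ \hline
Strong & full & 1 & 1\\ \hline
Weak, $\inr<1$ & full & 1 & 1\\ \hline
Weak, $\inr\ge1$, HK1 active & full & 1.5 & 1.5\\ \hline
Weak, $\inr\ge1$, HK2 active & partial & 1 or 2$^*$ & 1\\ \hline
\end{tabular}
\end{table}

\subsection{Arbitrary Gains under Partial Adaptation}

The next result is not needed for the gaps. It explains why one-way bounds appear in both directions. Let $\mathcal C_\rightarrow$ and $\mathcal C_\leftarrow$ be the capacity regions of the two one-way Gaussian ICs without feedback, under the constraints $P(X_j)\le1$.

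\begin{theorem}\label{thm:product}
For arbitrary gains and the constraints $P(X_j)\le1$, the capacity region under partial adaptation is $\mathcal C_\rightarrow\times\mathcal C_\leftarrow$.
\end{theorem}
\begin{IEEEproof}
Two one-way codes run in parallel achieve the product. Conversely, take a partially adaptive code of length $n$ with error probability at most $\delta^2$, where $0<\delta<1$, and fix a direction. By Lemma~\ref{lem:freeze}(ii), each value $w$ of $W$ defines a one-way code with rates $(R_a,R_b)$. Let $e(w)$ be its error probability and $q(w)\in\mathbb R_{\ge0}^2$ its pair of powers. By Markov's inequality, $A=\{w:e(w)\le\delta\}$ has probability at least $1-\delta$.

The point $E[q(W)|W\in A]$ lies in the convex hull of $q(A)$. Carath\'eodory's theorem thus gives $w_1,w_2,w_3\in A$ and weights $\lambda_t\ge0$ with sum $\Pr(W\in A)$ such that
\[
\sum_t\lambda_tq(w_t)=E\big[q(W)\mathbf 1_{W\in A}\big]\le(1,1).
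\]
Over $k$ blocks of length $n$, use the code $w_t$ with fresh messages in $\lfloor k\lambda_t\rfloor$ blocks, and send zeros in the blocks left over. This one-way code meets the power constraints. Its error probability is at most $k\delta$, and its rates are at least $(1-\delta-3/k)(R_a,R_b)$. Let $n\to\infty$ with $\delta\to0$, and then let $k\to\infty$.
\end{IEEEproof}

\section{Conclusion}

Fixing the messages and noises of one direction reduces the other direction to a one-way channel. The outer bounds and symmetric-rate gaps of Cheng and Devroye then follow from two short entropy calculations that share one linear identity. As in \cite{CD}, our statements for very strong interference, and for weak interference with $R_{HK2}$ active, assume partial adaptation. We make no claim about the gap under full adaptation in those two regimes.

\begin{thebibliography}{99}
\bibitem{Shannon} C.~E. Shannon, ``Two-way communication channels,'' in \emph{Proc. 4th Berkeley Symp. Math. Stat. Prob.}, 1961, pp. 611--644.
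\bibitem{Han} T.~S. Han, ``A general coding scheme for the two-way channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, 1984.
\bibitem{CD} Z.~Cheng and N.~Devroye, ``On constant gaps for the two-way Gaussian interference channel,'' arXiv:1210.1892, 2012.
\bibitem{CDlong} Z.~Cheng and N.~Devroye, ``Two-way networks: when adaptation is useless,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014; arXiv:1206.6145.
\bibitem{CDdof} Z.~Cheng and N.~Devroye, ``The degrees of freedom of the $K$-pair-user full-duplex two-way interference channel with and without a MIMO relay,'' arXiv:1311.6880, 2013.
\bibitem{SuhTse} C.~Suh and D.~Tse, ``Feedback capacity of the Gaussian interference channel to within 2 bits,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011; arXiv:1005.3338.
\bibitem{Sahai} A.~Sahai, V.~Aggarwal, M.~Yuksel, and A.~Sabharwal, ``Capacity of all nine models of channel output feedback for the two-user interference channel,'' arXiv:1104.4805, 2011.
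\bibitem{ETW} R.~Etkin, D.~Tse, and H.~Wang, ``Gaussian interference channel capacity to within one bit,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008; arXiv:cs/0702045.
\bibitem{HK} T.~S. Han and K.~Kobayashi, ``A new achievable rate region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, 1981.
\bibitem{Carleial} A.~B. Carleial, ``A case where interference does not reduce capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, 1975.
\bibitem{Sato} H.~Sato, ``The capacity of the Gaussian interference channel under strong interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, 1981.
\bibitem{SWT} C.~Suh, I.-H. Wang, and D.~Tse, ``Two-way interference channels,'' in \emph{Proc. IEEE ISIT}, 2012; arXiv:1202.5014.
\bibitem{SCT} C.~Suh, J.~Cho, and D.~Tse, ``Two-way interference channel capacity: how to have the cake and eat it too,'' arXiv:1709.00675, 2017.
\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
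\end{thebibliography}

\end{document}
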